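# Counterfactual Explanations, Strategic Behavior and Word of Mouth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker can use a few counterfactual explanations to steer individuals towards changes that raise her utility. When explanations stay private, choosing them is a submodular problem, which the greedy algorithm approximates within $1-1/e$. However, individuals tell each other what they were advised to do, and they follow the cheapest advice they hear. In this paper, we determine exactly how well the problem can then be approximated. Suppose each individual hears from a bounded random number $N$ of peers in a well-mixed population. We first show that, under the randomized Exponential Time Hypothesis, no polynomial time algorithm beats the ratio

$$\alpha=\frac{1-1/e}{\max\{1,\;2-1/e-\mathbb E[e^{-N}]\}}.$$

Then, we give a polynomial time algorithm with ratio $\alpha-\varepsilon$, although the objective is no longer submodular. The threshold $\alpha$ exceeds $0.387$ for any number of peers. For a single peer, heard with probability $p$, it equals $\min\{1-1/e,\,1/(1+p)\}$, with a transition at $p=1/(e-1)$. In addition, we show that quasi-polynomial time always restores $1-1/e-\varepsilon$. Finally, we obtain a constant factor for jointly choosing the policy and the explanations, and we prove that the mixing assumption cannot be dropped.

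## 1 Introduction

A rejected loan applicant is told that halving her debt would secure approval. A friend, rejected by the same bank, was told that a far smaller change would do. If the two compare letters, both may make the smaller change. The bank's advice to the friend has then undone its advice to the applicant.

Counterfactual explanations tell individuals which feature values would earn them a favorable decision (Wachter et al., 2017; Ustun et al., 2019). Tsirtsis and Gomez-Rodriguez (2020) observed that they also act as incentives. They asked which $k$ explanations maximize the decision maker's utility, where the budget $k$ keeps the policy from being reverse-engineered. Using submodularity, they obtained a $1-1/e$ approximation for a given policy and a $1/e$ approximation when the policy is chosen too. However, their guarantees assume that nobody learns anyone else's explanation. They tested this assumption in an experiment and left open the design of explanations that are robust to information sharing.

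Since then, Chen et al. (2025) have shown that sharing can make it profitable to withhold recourse, and Haghtalab et al. (2025) have bounded what leaked signals cost a sender in Bayesian persuasion. In our setting, the subsampling method of the latter gives a ratio of order $1/r$ when each individual hears $r$ peers. At the other extreme, if everybody hears everything, the problem contains assortment optimization under ranked preferences, which has no constant factor approximation unless P = NP (Aouad et al., 2018). To our knowledge, the approximability between these extremes was unknown. Appendix A discusses further related work.

**Our contributions.** We add word of mouth to the Stackelberg game of Tsirtsis and Gomez-Rodriguez, and we let the effect of a change depend on who makes it. For every bounded distribution of the number of peers, we prove matching upper and lower bounds on the polynomial time approximation ratio (Theorems 1 and 4). With at most one peer, the bounds match already under the original assumption that outcomes depend only on final feature values.

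The algorithm rests on a decomposition of the utility. On one part, the harm done by hearsay can be estimated from a sample of constant size. The other part can be spread so thinly that rounding it loses almost nothing and serving it creates almost no hearsay.

Further, we show that quasi-polynomial time removes the additional loss (Theorem 5), and we extend the algorithm to the choice of the policy (Corollary 6). For arbitrary sharing networks, we show that the best ratio is $1/r$ up to logarithmic factors (Theorem 7).

## 2 Problem Formulation

There is a continuum of individuals and a set $[m]$ of feature values. A fraction $P_i$ of the individuals starts at $i$, and moving from $i$ to $j$ costs $c(i,j)$. A policy $\pi$ accepts feature value $j$ with probability $\pi_j$.

Accepting an individual who starts at $i$ and ends at $j$ has utility $w_{ij}$, her probability of a good outcome minus a constant $\gamma\in(0,1)$. We call outcomes *stable* if $w_{ij}=w_j$, as Tsirtsis and Gomez-Rodriguez assume. In general, the same change may improve some individuals more than others.

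An explanation is an element of $\mathcal C=\{a:\pi_a=1\}$. The region of adaptation of $i\notin\mathcal C$ is
$$\mathcal R_i=\{a\in\mathcal C: 1-c(i,a)\ge\pi_i\},$$
and $\mathcal R_i=\emptyset$ for $i\in\mathcal C$. We order $\mathcal R_i$ by cost, breaking ties in a fixed way. A move from $i$ to $a\in\mathcal R_i$ gives the decision maker the *gain* $g_{ia}=w_{ia}-\pi_iw_{ii}$. We assume $\pi_iw_{ii}\ge0$ and $g_{ia}\ge0$. Both hold in the original setting, where outcomes are stable and the policy is rational ($\pi_i=0$ if $w_i<0$) and either deterministic or outcome monotonic.

Given $1\le k\le|\mathcal C|$, a *scheme* $(\mathcal A,y)$ consists of a set $\mathcal A\subseteq\mathcal C$ with $|\mathcal A|\le k$ and, for each $i$, a vector $y_i\ge0$ supported on $\mathcal A$ with total mass $|y_i|\le1$. An individual at $i$ receives $a$ with probability $y_{ia}$ and otherwise receives nothing, written $\bot$. We identify such vectors with distributions on $\mathcal C\cup\{\bot\}$ and write $y_i(S)=\sum_{a\in S}y_{ia}$.

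Each individual then learns what $N$ peers received, where $N$ has a known distribution on $\{0,\dots,r\}$ and $r\ge1$. The peers of an individual at $i$ have initial feature values drawn independently from a known distribution $K_i$. Thus, she hears $N$ independent draws from
$$\mu_i(y)=\sum_jK_i(j)\,y_j .$$
Until Section 5, the population is *well mixed*: $K_i(j)\le\kappa P_j$ for a constant $\kappa$. This permits bounded homophily, and $\kappa=1$ is uniform mixing.

Among the explanations she receives or hears, the individual follows the first one in $\mathcal R_i$. If there is none, she stays at $i$. Let $G(y)$ be the expected gain over the population, so that the utility is $\sum_iP_i\pi_iw_{ii}+G(y)$. Let $\mathrm{OPT}$ be the largest gain of a scheme. An algorithm has *ratio* $\theta$ if its expected gain is at least $\theta\cdot\mathrm{OPT}$, which implies the same ratio for utility. Without sharing, the problem is to find
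$$F=\max_{|\mathcal A|\le k}f(\mathcal A),\qquad f(\mathcal A)=\sum_iP_i\max_{a\in\mathcal A\cap\mathcal R_i}g_{ia},$$
where an empty maximum is zero.

**Remarks.** Under stable outcomes, the decision maker never needs to withhold an explanation. She can replace $\bot$ by the element of $\mathcal A$ with the largest $w_a$, since seeing it never lowers anyone's gain.

The leakage experiment of Tsirtsis and Gomez-Rodriguez reveals one extra explanation with probability $p$, picked at random from $\mathcal A$. Our case $N\sim\mathrm{Bernoulli}(p)$ differs in that the extra explanation comes from a peer, so advice given to more people spreads further.

Sharing destroys submodularity. Let $N=1$ and $\kappa=1$. Suppose almost everyone can reach only $a$, while two tiny groups can reach $a$ or, at a higher cost, $b_1$ and $b_2$ respectively. Let each of the three groups be worth $1$ if it follows its own explanation. If a fraction $q$ of the population receives $a$, each tiny group is worth about $1-q$. So the best gains with $\{a\}$, $\{a,b_1\}$, $\{a,b_2\}$ and $\{a,b_1,b_2\}$ are about $1,1,1$ and $2$.

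## 3 Finding the optimal counterfactual explanations under word of mouth

In this section, the policy is given. We write
$$\rho=1-1/e,\qquad \sigma=\mathbb E[e^{-N}],\qquad p=\Pr[N\ge1],\qquad \alpha=\frac{\rho}{\max\{1,\,1+\rho-\sigma\}} .$$
We always have $\alpha\ge(e-1)/(2e-1)>0.387$. If $N\le1$, then $\sigma=1-p\rho$ and $\alpha=\min\{\rho,1/(1+p)\}$.

We start with a negative result (proven in Appendix B.2). It assumes the randomized Exponential Time Hypothesis (ETH): no randomized algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Theorem 1.** *Assume the randomized ETH, and fix $\varepsilon>0$ and the distribution of $N$.*

1. *No polynomial time algorithm has ratio $\alpha+\varepsilon$.*
2. *Under stable outcomes, none has ratio $\min\{\rho,1/(1+p)\}+\varepsilon$.*

*Both claims hold with uniform mixing, a deterministic policy, and utility equal to gain.*

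We now match this bound. Given $\varepsilon>0$, set
$$T=\Big\lceil\frac{17(r+1)}{\varepsilon}\Big\rceil,\quad \delta=\frac1T,\quad \tau=\frac{\delta}{r+1},\quad \beta=\frac{\delta^2}{120r^3\kappa},\quad s=\Big\lceil\Big(\frac{36r\kappa T}{\tau\delta}\Big)^2\Big\rceil .$$

**Demands.** For each $i$, let $\theta_1<\theta_2<\cdots$ be the positive values of $g_{ia}$, and let $\theta_0=0$. Each level $l$ defines a *demand* $d$, with set $S_d=\{a\in\mathcal R_i:g_{ia}\ge\theta_l\}$ and weight $\omega_d=P_i(\theta_l-\theta_{l-1})$. In expressions involving $d$, the index $i$ denotes its feature value.

Let $V_d(\nu,\mu)$ be the probability that an individual at $i$ follows an element of $S_d$ if she receives a draw from $\nu$ and hears $N$ draws from $\mu$. It is affine in $\nu$. Writing $V_d(y)=V_d(y_i,\mu_i(y))$, we have
$$G(y)=\sum_d\omega_dV_d(y).$$
This formula also defines $G$ when $y$ uses more than $k$ explanations. We measure differences in hearsay by the seminorm
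$$\|\xi\|_d=\max_I\max\{|\xi(I\cap S_d)|,\,|\xi(I\setminus S_d)|\},$$
where $I$ ranges over the initial segments of $\mathcal R_i$.

**A relaxation.** We guess the set $H$ of widely distributed explanations. Call $H\subseteq\mathcal C$ *admissible* if $|H|\le2/\beta$ and, in case $k\le2/\beta$, also $|H|=k$. Let $Q(H)$ be the polytope of nonnegative $(x,y,z)$ such that
$$|x|\le k,\qquad y_{ia},z_{ia}\le x_a\le1,\qquad |y_i|,|z_i|\le1,$$
$$x_a=1\ \ (a\in H),\qquad \sum_jP_j(y_{ja}+z_{ja})\le\beta x_a\ \ (a\notin H).$$
Here, $x$ is a fractional set of explanations, and $y$ and $z$ are two ways of assigning them.

We also guess what individuals hear. A *sample* is a list of $s$ pairs $(j_t,a_t)$ with $P_{j_t}>0$ and $a_t\in\mathcal C\cup\{\bot\}$. It gives the estimates
$$\xi_i=\frac1s\sum_{t:\,a_t\ne\bot}\frac{K_i(j_t)}{P_{j_t}}\mathbf 1_{a_t},\qquad \hat\mu_i=\frac{\xi_i}{\max\{1,|\xi_i|\}} .$$

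A sample of constant size is accurate only for most demands. The exceptions may include every demand that a solution serves, because the total weight of the demands can be far larger than $F$. Therefore, we use the estimates only on a set $W$ of *watched* demands of weight $O(F)$. Every other demand ignores hearsay but may claim only a fraction $\tau$ of its weight:
$$\Phi_W=\sum_{d\in W}\omega_d\Big[V_d(y_i,\hat\mu_i)-r\|\mu_i(y)-\hat\mu_i\|_d\Big]+\sum_{d\notin W}\omega_d\min\{\tau,z_i(S_d)\}.$$
This function is concave and piecewise linear, and maximizing it over $Q(H)$ is a linear program of polynomial size. A demand becomes watched once it reaches its cap.

> **Algorithm 1.** For each admissible $H$ and each sequence of $T$ samples, set $W=\emptyset$ and, for $t=1,\dots,T$:
>
> 1. Maximize $\Phi_W$ over $Q(H)$ using the $t$-th sample, obtaining $(x,y,z)$.
> 2. Round both $(x,y,z)$ and $(x,0,z)$ to schemes, using Proposition 3.
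> 3. Add to $W$ every demand with $z_i(S_d)\ge\tau$.
>
> Return the scheme with the largest gain.

For a point of $Q(H)$ and a set $W$, define
$$U_1=\sum_{d\in W}\omega_dV_d(y),\qquad U_2=\sum_{d\notin W}\omega_d\min\{\tau,z_i(S_d)\}.$$
The key fact is that, in some iteration, the caps cost almost nothing (proven in Appendix B.3).

**Proposition 2.** *Some execution of step 1 finds a point with $U_1+U_2\ge\mathrm{OPT}-2\delta F$.*

Moreover, the two parts suffer different losses in rounding. The first loses the usual factor $\rho$, and the second loses only to hearsay (proven in Appendix B.4).

**Proposition 3.** *Let $H$ be admissible. A randomized polynomial time procedure rounds any $(x,y,z)\in Q(H)$ to a scheme whose expected gain is, for every $W$, at least*
$$(1-\delta)(\rho U_1+\sigma U_2)-2\delta F.$$
*Applied to $(x,0,z)$, it has expected gain at least $(1-\delta)U_2-2\delta F$.*

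If $\sigma\ge\rho$, then $\rho U_1+\sigma U_2\ge\alpha(U_1+U_2)$. Otherwise, the average of $\rho U_1+\sigma U_2$ and $U_2$ with weights proportional to $1$ and $\rho-\sigma$ equals $\alpha(U_1+U_2)$. Since $\mathrm{OPT}\le F\le e(r+1)\mathrm{OPT}$ by Lemma 8 in Appendix B.1, the expected gain of Algorithm 1 is at least
$$\alpha\,\mathrm{OPT}-5\delta F\ge(\alpha-\varepsilon)\mathrm{OPT}.$$
It solves $m^{O(1/\beta+sT)}$ linear programs. This proves our main result.

**Theorem 4.** *For fixed $r$, $\kappa$ and $\varepsilon>0$, Algorithm 1 runs in polynomial time and has ratio $\alpha-\varepsilon$. The exponent of its running time is polynomial in $r$, $\kappa$ and $1/\varepsilon$.*

A sample of logarithmic size is accurate for all demands at once. As a consequence, the drop from $1-1/e$ to $\alpha$ disappears with slightly more time (proven in Appendix B.5).

**Theorem 5.** *For fixed $r$, $\kappa$ and $\varepsilon>0$, ratio $1-1/e-\varepsilon$ can be achieved by solving and rounding $m^{O(\log m)}$ linear programs of polynomial size.*

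## 4 Finding the policy and the counterfactual explanations jointly

In this section, outcomes are stable and the decision maker also chooses a rational policy, which may be stochastic. Offering a feature value as an explanation forces her to accept it, and then the individuals who start there no longer improve.

A random split resolves this conflict at a constant loss. Accept each $j$ with $w_j\ge0$ independently with probability $1/2$, reject all other feature values, and run Algorithm 1 for the resulting deterministic policy. We have the following guarantee (proven in Appendix B.6).

**Corollary 6.** *The expected utility is at least $(\alpha-\varepsilon)/4$ times the utility of the best policy and scheme under word of mouth.*

## 5 Removing the mixing assumption

The guarantees above stay bounded away from zero for any fixed number of peers. This fails if the distributions $K_i$ are arbitrary (proven in Appendix B.7).

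**Theorem 7.** *For arbitrary $K_i$, ratio $\rho/(e(r+1))$ is achievable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every large enough fixed $r$ and $N=r$, every polynomial time algorithm has ratio $O(\log^4r/r)$, even under stable outcomes.*

## 6 Conclusions

We have found the exact polynomial time approximation threshold for choosing counterfactual explanations that spread by word of mouth in a well-mixed population. Light sharing leaves the threshold at $1-1/e$. Heavier sharing lowers it, but never below $0.387$.

Several questions remain. Under stable outcomes and more than one peer, we only place the threshold between $\alpha$ and $\min\{1-1/e,1/(1+p)\}$. The factor $1/4$ in Corollary 6 is not tight. Our algorithms have very large exponents and we have not evaluated them experimentally, so a practical version would be valuable. Finally, the analysis needs nonnegative gains, which excludes gaming that actively harms the decision maker.

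## A Further related work

Our work relates to strategic machine learning and to approximation algorithms.

Tsirtsis et al. (2019) and Ahmadi et al. (2022) study individuals who see the entire policy, and the latter also let outcomes depend on where an individual starts. Chen et al. (2025) consider a public pool of revealed feature values that individuals can imitate, and they obtain a submodular objective. Blum et al. (2026) study which role models a planner should reveal. In contrast, what an individual hears in our model depends on how many people receive each explanation. Haghtalab et al. (2025) compare schemes under leakage with the private optimum, whereas we compete with the optimum under sharing. Lemma 8(d) uses their subsampling idea, and rounding $(x,0,z)$ resembles their masking.

Exhaustive sampling is due to Arora et al. (1999), and Theorem 5 uses it in the manner of Lipton et al. (2003). The clocks in our rounding implement fair contention resolution (Feige and Vondrák, 2006) with the exponential attenuation of Lee and Singla (2018). We add the capped program that finds the watched demands, the analysis that separates the two losses, and the matching reduction.

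## B Proofs

### B.1 Basic facts

Write $\ell_d(x)=\min\{1,x(S_d)\}$.

**Lemma 8.**

*(a) If an individual follows $a$, she still does after any other explanations she has seen are deleted. In particular, $V_d(\theta y)\ge\theta V_d(y)$ for $\theta\in[0,1]$.*

*(b) If, for all $j$, each outcome in $\mathcal C\cup\{\bot\}$ is at least $\theta$ times as likely under $y'_j$ as under $y_j$, then $V_d(y')\ge\theta^{r+1}V_d(y)$.*

*(c) $|V_d(\nu,\mu)-V_d(\nu,\mu')|\le r\|\mu-\mu'\|_d$.*

*(d) Every scheme has $G(y)\le f(\mathcal A)$, and every $\mathcal A$ admits a $y$ with $G(y)\ge f(\mathcal A)/(e(r+1))$.*

*(e) If $x\ge0$ and $|x|\le k$, then $\sum_d\omega_d\ell_d(x)\le2F$.*

*Proof.* Part (a) holds because $a$ remains first in her order. Part (b) holds because she sees at most $r+1$ independent draws.

For (c), change the distribution of the heard draws one at a time. Fix all other draws, and let $I$ be the set of elements of $\mathcal R_i$ that precede all those among them that lie in $\mathcal R_i$. The conditional probability of following $S_d$ is $1-\mu(I\setminus S_d)$ if the other draws lead to $S_d$, and $\mu(I\cap S_d)$ otherwise.

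The first claim in (d) is immediate. For the second, give each individual her highest-gain element of $\mathcal A\cap\mathcal R_i$ with probability $1/(r+1)$. She receives it and hears only $\bot$ with probability at least $\frac1{r+1}(1-\frac1{r+1})^r\ge\frac1{e(r+1)}$.

For (e), $k$ independent draws from $x/k$ hit $S_d$ with probability at least $1-e^{-x(S_d)}\ge\ell_d(x)/2$, and $f$ is the total weight of the demands hit. ∎

Note that $V_d$ and $G$ can be evaluated in polynomial time, because an initial segment $I$ goes unseen with probability $(1-\nu(I))\,\mathbb E[(1-\mu(I))^N]$.

### B.2 Proof of Theorem 1

We apply two known reductions to the same 3-SAT formula $\varphi$ with $n$ clauses. In this proof, $\delta>0$ is a small constant.

- **Coverage** (Feige, 1998, in the form of Feige et al., 2004). In polynomial time, one obtains a set system and an integer $t$. If $\varphi$ is satisfiable, $t$ sets cover the universe. Otherwise, for every $t'$, any $t'$ sets cover at most a fraction $1-e^{-t'/t}+\delta$ of it.
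- **Dense subgraphs** (Manurangsi, 2017, Theorem 1 and its proof). In time $2^{o(n)}$, one obtains a graph with vertex set $\mathcal V$ and an integer $h$. If $\varphi$ is satisfiable, there is an $h$-clique. Otherwise, any $h$ vertices span at most $\eta\binom h2$ edges, where $\eta=2^{-n/\mathrm{polylog}\,n}$.

We may assume $\eta h^2\ge1$, since otherwise it suffices to check whether the graph has an edge.

The first reduction alone excludes ratio $\rho+\varepsilon$ in both claims. Take the elements as rejected feature values, take the sets as explanations that their elements can reach, make all gains equal, and use $G\le f$. It remains to prove the bounds $\rho/(1+\rho-\sigma)$ and $1/(1+p)$.

**Construction.** For claim 1, use the set system above and put $q_0=\rho$. For claim 2, use instead a single set with a single element, and put $t=1$ and $q_0=1$. Let
$$\psi(q)=\mathbb E[(1-q)^N],\qquad D=\frac{1-\psi(q_0)}{q_0}\le2.$$
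In both cases, the bound to prove is $1/(1+D)$.

Let $J=\lfloor\delta h/t\rfloor$, which tends to infinity. Color the vertices independently and uniformly with $J$ colors.

- For each color $b$, there is a *block* of mass $(1-\delta)/J$, spread evenly over a copy of the universe. The blocks form the *crowd*.
- For each set $S$ and vertex $u$, there is an explanation $(S,u)$ with *label* $u$. The elements of $S$ in the block of $u$'s color reach it at cost $1$.
- For each vertex $v$, there is a *specialist* feature value of mass $\delta/|\mathcal V|$. It reaches $(S,u)$ at cost $1/2$ whenever $u$ lies outside the closed neighborhood $\Gamma[v]$.
- Specialist $v$ reaches its *own* explanations at cost $1$. For claim 1, these are the explanations with label $v$, and we put $k=k_0=Jt$. For claim 2, there is one new explanation $v^+$, and we put $k_0=h$ and $k=h+J$.

All other moves cost $2$. The policy accepts exactly the explanations, which have no initial mass, and $K_i=P$.

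A specialist who follows an own explanation has gain $|\mathcal V|/(\delta k_0)$, so each vertex is worth $1/k_0$. Every other move has gain $D$. A common rescaling makes these numbers valid values of $w$. For claim 2, gains depend only on the destination, so outcomes are stable.

**If $\varphi$ is satisfiable.** Each color has at least $t/\delta$ clique vertices in expectation. By Chebyshev's inequality, it has fewer than $t$ with probability at most $4\delta$. Hence, with probability at least $3/4$, all but a fraction $16\delta$ of the colors have $t$ clique vertices.

For each such color, pair $t$ covering sets with $t$ distinct clique vertices of that color, and offer these explanations. For claim 2, also offer $v^+$ for each clique vertex $v$. Give every covered crowd member an explanation she can reach, and give every specialist an own explanation if one is offered. All labels lie in the clique, so none of these specialists is diverted. Thus $\mathrm{OPT}\ge1+D-O(\delta)$.

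**If $\varphi$ is unsatisfiable.** Fix any scheme. Let $q$ be the mass of crowd members who receive an explanation they can reach. Let $\nu_u\le1/J$ be the part of this mass whose explanation has label $u$.

We have $q\le q_0+\delta$. For claim 2, this is trivial. For claim 1, let $k_b$ be the number of offered explanations whose label has color $b$. Then $\sum_bk_b\le Jt$, and concavity gives
$$q\le\frac1J\sum_b\big(1-e^{-k_b/t}\big)+\delta\le\rho+\delta.$$

What an individual hears is independent of her feature value, and each explanation serves at most one block. So the crowd contributes at most $D(q+r/J)$. Diverted specialists contribute at most $\delta D$.

Let $B$ be the set of vertices with an own explanation in $\mathcal A$. Then $|B|\le k\le(1+\delta)k_0\le2h$. Each peer diverts specialist $v$ with probability at least $q-\nu(\Gamma[v])$. Since $\psi$ is nonincreasing and $r$-Lipschitz, the remaining gain is at most
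$$\frac1{k_0}\sum_{v\in B}\big(\psi(q)+r\,\nu(\Gamma[v])\big).$$

Let $B'$ consist of the $J$ vertices with the most neighbors in $B$. By averaging over $h$-subsets, $B\cup B'$ spans at most $\eta\binom{3h}2$ edges. Since $\nu_u\le1/J$ and $|\nu|\le1$,
$$\sum_{v\in B}\nu(\Gamma[v])\le1+\frac1J\sum_{u\in B'}\#\{\text{neighbors of }u\text{ in }B\}\le1+\frac{9\eta h^2}J=o(J).$$
The last step holds because $h/J\le2t/\delta$ is polynomial in $n$. As $k_0\ge J$, we obtain
$$G\le Dq+\psi(q)+O(\delta)+o(1).$$
The function $Dq+\psi(q)$ is convex, has slope at most $D$, and equals $1$ at both $0$ and $q_0$. Therefore $\mathrm{OPT}\le1+O(\delta)$ for large $n$.

The instance has size $2^{o(n)}$. For small enough $\delta$, a constant number of runs of an algorithm with ratio $1/(1+D)+\varepsilon$ would distinguish the two cases, contradicting the randomized ETH. ∎

### B.3 Proof of Proposition 2

Let $(\mathcal A^*,y^*)$ be optimal, padded so that $|\mathcal A^*|=k$. Let $x^*$ be the indicator vector of $\mathcal A^*$. Let $z_i^*$ be the point mass on a highest-gain element of $\mathcal A^*\cap\mathcal R_i$, or zero if there is none. Then $\chi_d:=z_i^*(S_d)$ indicates whether $\mathcal A^*$ meets $S_d$, and so
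$$V_d(y^*)\le\chi_d,\qquad\sum_d\omega_d\chi_d\le F.\tag{1}$$
If $k\le2/\beta$, let $H=\mathcal A^*$. Otherwise, let $H=\{a:\sum_jP_j(y^*_{ja}+z^*_{ja})>\beta\}$. Then $H$ is admissible and $(x^*,y^*,z^*)\in Q(H)$.

**Good samples exist.** Draw the pairs independently, with $j_t\sim P$ and $a_t\sim y^*_{j_t}$. Then $\xi_i$ has mean $\mu_i^*:=\mu_i(y^*)$.

Fix $d$. The sets $I\cap S_d$ form a chain, as do the sets $I\setminus S_d$. By symmetrization, the expected largest deviation over one chain is at most $2/s$ times the expected largest absolute partial sum of a walk with random signs and at most $s$ steps of size at most $\kappa$. By Doob's $L^2$ inequality, the latter is at most $2\kappa\sqrt s$. Normalizing $\xi_i$ moves it by at most $\big||\xi_i|-|\mu_i^*|\big|$ in the $\ell_1$ norm, which has mean at most $\kappa/\sqrt s$. Hence
$$\mathbb E\|\hat\mu_i-\mu_i^*\|_d\le9\kappa/\sqrt s.$$

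Since $z_i(S_d)\le\ell_d(x)$, Lemma 8(e) shows that step 3 adds weight at most $2F/\tau$ to $W$. So $W$ always has weight at most $2TF/\tau$. By the choice of $s$, for each such $W$ there is a sample with
$$2r\sum_{d\in W}\omega_d\|\hat\mu_i-\mu_i^*\|_d\le\delta F.\tag{2}$$
Consider the run with the above $H$ in which each sample is chosen, in turn, to satisfy (2) for the current $W$.

**The caps cost little.** Fix an iteration of this run. Let $(x,y,z)$ be its maximizer, and let $B$ be the set of demands newly added in step 3. Obtain $\Psi$ from $\Phi_W$ by replacing $\min\{\tau,z_i(S_d)\}$ with $z_i(S_d)$ for each $d\notin W\cup B$.

These caps are strictly slack at $(x,y,z)$, so $\Psi=\Phi_W$ near that point. The point is therefore a local maximizer of $\Psi$ on $Q(H)$. Since $\Psi$ is concave, it is a global maximizer. Using Lemma 8(c) in the first and third inequalities, together with (1) and (2),
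$$\begin{aligned}U_1+U_2&\ge\Phi_W(x,y,z)\ge\Psi(x^*,y^*,z^*)\\&\ge\sum_{d\in W}\omega_dV_d(y^*)-\delta F+\sum_{d\notin W\cup B}\omega_d\chi_d\\&\ge\mathrm{OPT}-\delta F-\sum_{d\in B}\omega_d\chi_d.\end{aligned}$$
The sets $B$ of the $T$ iterations are disjoint. By (1), in one of them the last sum is at most $F/T=\delta F$. ∎

### B.4 Proof of Proposition 3

**The procedure.** If $|z_j|>\tau$, keep only mass $\tau$ of $z_j$, taking the explanations in decreasing order of gain and those outside $\mathcal R_j$ last. This turns each $z_i(S_d)$ into $\min\{\tau,z_i(S_d)\}$ and keeps the point in $Q(H)$.

Put each $a$ in $\mathcal A$ independently with probability $x_a$. Given $\mathcal A$, each individual at $j$ makes the following independent draws.

- Each $a\in\mathcal A$ is *flagged* with probability $z_{ja}/x_a$.
- Each $a\in\mathcal A$ has a clock that rings at time $t\in[0,1]$ with density $(y_{ja}/x_a)e^{-y_{ja}t}$, and otherwise never rings.
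- The outcome $\bot$ has an exponential clock of rate $1-|y_j|$.

If there is a flag, she receives the flagged explanation of smallest index. Otherwise, she receives the outcome whose clock rings first in $[0,1]$, or $\bot$ if none rings. Call the resulting distribution $y_j^{\mathcal A}$.

Finally, if $|\mathcal A|>k$, keep a uniformly random $k$-subset and replace the other explanations by $\bot$. The entries of $y^{\mathcal A}$ are explicit one-dimensional integrals. Inverse polynomial precision suffices for them, because $\sum_d\omega_d\le mF$.

**Step 1: the average assignment.** Let $\bar y=\mathbb E\,y^{\mathcal A}$. Without conditioning on $\mathcal A$, an individual's flag and clock pairs are independent across explanations. Explanation $a$ is flagged with probability $z_{ja}$, and its clock on $[0,1]$ is exponential with rate $y_{ja}$.

The events "$a$ is not flagged" and "$a$ has not rung by time $t$" are independent given $\mathcal A$, and both are certain if $a\notin\mathcal A$. So they occur together with probability at least $(1-z_{ja})e^{-y_{ja}t}$.

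She receives $a$ whenever its clock rings first and no other explanation is flagged. The rates sum to one and $\prod_a(1-z_{ja})\ge1-\tau$. Hence
$$\bar y_{ja}\ge(1-\tau)\,y_{ja}\int_0^1e^{-t}dt=(1-\tau)\rho\,y_{ja}.$$
In the same way,
$$\bar y_j(\bot)\ge(1-\tau)\big(\rho(1-|y_j|)+e^{-1}\big)=(1-\tau)(1-\rho|y_j|).$$
She also receives $a$ if it is the only flagged explanation, so $\bar y_{ja}\ge(1-\tau)z_{ja}$.

We have $(1-\tau)^{r+1}\ge1-\delta$. Comparing $\bar y$ with $\rho y$, Lemma 8(a) and (b) give
$$V_d(\bar y)\ge(1-\delta)\rho\,V_d(y).\tag{3}$$
An individual also follows $S_d$ if she receives one of its elements and hears only $\bot$. Since $\bar y_j(\bot)\ge(1-\tau)/e$,
$$V_d(\bar y)\ge(1-\delta)\,\sigma\,z_i(S_d).\tag{4}$$
If $y=0$, then $\bar y_j(\bot)\ge1-\tau$, and (4) holds with $1$ in place of $\sigma$.

**Step 2: sharing one set $\mathcal A$ costs little.** We claim that
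$$\mathbb E\,V_d(y^{\mathcal A})\ge V_d(\bar y)-60r^3\kappa\beta\,\ell_d(x).\tag{5}$$
Condition on $N$ and on the peers' feature values $j_1,\dots,j_N$, and put $j_0=i$. In the *real* experiment, these $N+1$ persons use the same $\mathcal A$. In the *ideal* experiment, each uses an independent copy. Averaged over the peers, person $0$ follows $S_d$ with probability $\mathbb E\,V_d(y^{\mathcal A})$ in the first and $V_d(\bar y)$ in the second.

Say that $a$ *touches* a person if it is flagged or its clock rings for her. The *state* of $a$ lists its flags and clock times for all the persons. In each experiment, states are independent across explanations. Each person's marginal is the same in both experiments. For $a\in H$, the whole state has the same distribution in both.

Put $\lambda=y+z$. For $a\notin H$ with $x_a>0$, the expected number of pairs of persons touched by $a$ is, in either experiment, at most
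$$b_a=\sum_{l<l'}\frac{\lambda_{j_la}\lambda_{j_{l'}a}}{x_a}.$$

We compare the two distributions of the state of $a$. States touching several persons have mass at most $b_a$ in each. The measure of the states touching only person $l$ is her marginal on being touched, minus the part where someone else is touched too. Summed over $l$, these subtracted parts have mass at most $2b_a$ in each experiment. Thus, outside the single state that touches nobody, the $\ell_1$ distance is at most $6b_a$. It follows that the total variation distance is at most $6b_a$.

Couple the states optimally and independently across $a$, and use the same $\bot$ clocks. Suppose person $0$ follows $S_d$ only in the ideal experiment. Then some state disagrees, and some element of $S_d$ touches someone in the ideal experiment. By a union bound and independence across explanations, this has probability at most
$$\sum_{a\notin H}6b_a\Big(\mathbf 1[a\in S_d]+\sum_l\lambda_{j_l}(S_d)\Big)\le6\sum_{a\in S_d\setminus H}b_a+12(r+1)\ell_d(x)\sum_{a\notin H}b_a,$$
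where we used $\lambda_j(S_d)\le2\ell_d(x)$.

Now average over the peers. In each pair $l<l'$, the value $j_{l'}$ is drawn from $K_i$ independently of $j_l$. Mixing and the last constraint of $Q(H)$ give $\mathbb E\,\lambda_{j_{l'}a}\le\kappa\beta x_a$. There are at most $r^2$ pairs, so for every set $S$,
$$\mathbb E\sum_{a\in S\setminus H}b_a\le r^2\kappa\beta\max_j\lambda_j(S).$$
The probability above is therefore at most $(12+24(r+1))r^2\kappa\beta\,\ell_d(x)$ on average, which proves (5). Summing with Lemma 8(e) gives
$$\mathbb E\,G(y^{\mathcal A})\ge G(\bar y)-\delta F.$$

**Step 3: the budget.** If $k\le2/\beta$, then $\mathcal A=H$ and nothing is removed. Otherwise $k\ge1/\delta^2$.

When $|\mathcal A|>k$, Lemma 8(a) shows that the random $k$-subset retains at least a fraction $k/|\mathcal A|$ of the gain in expectation. Applying the same averaging to $f$ gives $G(y^{\mathcal A})\le f(\mathcal A)\le F|\mathcal A|/k$. So the loss is at most $F(|\mathcal A|-k)^+/k$. Both the mean and the variance of $|\mathcal A|$ are at most $k$, and thus the expected loss is at most $F/\sqrt k\le\delta F$.

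Using (3) for $d\in W$ and (4) for $d\notin W$ completes the proof. ∎

### B.5 Proof of Theorem 5

Use samples of size $O(\kappa^2\tau^{-2}\log m)$, drawn as in Appendix B.3. Apply Hoeffding's inequality to the $O(m^3)$ sets in the seminorms and to the totals $|\xi_i|$. By a union bound, some sample, with all its explanations in $\mathcal A^*$, has $\|\hat\mu_i-\mu_i^*\|_d\le\tau$ for every $d$.

For each sample and each admissible $H$, maximize $\sum_d\omega_dV_d(y_i,\hat\mu_i)$ over $(x,y,0)\in Q(H)$, subject to $x_a=1$ for every sampled $a$ and $\|\mu_i(y)-\hat\mu_i\|_d\le\tau$ for every $d$.

For the sample above and the set $H$ of Appendix B.3, the point $(x^*,y^*,0)$ is feasible. Lemma 8(c), applied to the demands with $\chi_d=1$, shows that its value is at least $\mathrm{OPT}-\delta F$.

Next, every feasible point satisfies
$$V_d(y)\ge V_d(y_i,\hat\mu_i)-r\tau\,\ell_d(x).$$
If $S_d$ contains a sampled explanation, then $\ell_d(x)=1$ and this is Lemma 8(c). Otherwise $\hat\mu_i(S_d)=0$, so $V_d(y_i,\hat\mu_i)=\sum_{a\in S_d}y_{ia}V_d(\mathbf 1_a,\hat\mu_i)$. Apply Lemma 8(c) to each term and use $y_i(S_d)\le\ell_d(x)$.

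By Lemma 8(e), the maximizer has $G(y)\ge\mathrm{OPT}-3\delta F$. Proposition 3, with all demands watched, rounds it to a scheme with expected gain at least $\rho\,\mathrm{OPT}-6\delta F\ge(\rho-\varepsilon)\mathrm{OPT}$. We return the best scheme found. ∎

### B.6 Proof of Corollary 6

Let $(\pi^*,\mathcal A^*,y^*)$ be jointly optimal, and let $Z$ be the random accepted set. Under the policy that accepts exactly $Z$, consider the scheme that replaces every explanation outside $Z$ by $\bot$. Every individual then contributes nonnegative utility. Fix an individual at $i$ and the explanations she sees in the optimum.

Suppose she moves to $a$ in the optimum. Then $a\ne i$, so with probability at least $1/4$ we have $a\in Z$ and $i\notin Z$. In that case she again moves to $a$, because any explanation preceding $a$ would already have been in her region under $\pi^*$.

Suppose instead that she stays and contributes $\pi_i^*w_i>0$. With probability $1/2$ we have $i\in Z$, and she contributes $w_i$.

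So the best utility for the random policy is, in expectation, at least a quarter of the joint optimum. Theorem 4 completes the proof. ∎

### B.7 Proof of Theorem 7

For the algorithm, maximize $f$ greedily (Tsirtsis and Gomez-Rodriguez, 2020) and apply Lemma 8(d), which does not use mixing.

For the lower bound, we use a result of Chan (2016). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, maximum independent set in graphs of large fixed maximum degree $r$ cannot be approximated with a ratio better than $O(\log^4r/r)$.

Given such a graph on $[n]$, let $J=2nr$ and $M=2n$. For $v\in[n]$ and $b\in[J]$, create a rejected feature value $(v,b)$ with mass proportional to $M^{-v}$, and an explanation $(v,b)^+$ with $w$ proportional to $M^v$.

From $(v,b)$, it costs $1$ to reach her own explanation $(v,b)^+$. It costs $1/2$ to reach any $(u,b')^+$ such that $u<v$ is adjacent to $v$. All other moves cost $2$.

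List the smaller neighbors of $v$, padded to length $r$ with copies of $v$. A peer of $(v,b)$ starts at $(u,b')$, with $u$ uniform on this list and $b'$ uniform on $[J]$. Choose units so that a vertex is worth $1$ when all its individuals follow their own explanations.

Serving exactly the vertices of an independent set gives a gain equal to its size. Conversely, given a scheme, let $q_v$ be the fraction of the individuals of $v$ who receive their own explanation. What an individual hears does not depend on $b$, so at most a fraction $r/J$ hear their own explanation. Diverted individuals contribute at most $1/M$ per vertex. Thus, with the inner sums over the smaller neighbors of $v$,
$$G\le1+\sum_vq_v\Big(1-\frac1r\sum_uq_u\Big)^r\le1+\sum_vq_v\,e^{-\sum_uq_u}.$$

Select each $v$ independently with probability $1-e^{-q_v}\ge\rho q_v$, and keep it if no smaller neighbor is selected. The result is an independent set of expected size at least $\rho(G-1)$. The larger of this set and a single vertex has expected size at least $\rho G/2$. So ratio $\theta$ for our problem yields ratio $\rho\theta/2$ for independent set. ∎
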